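# Design-by-Design Minimax Estimation in Functional Linear Regression with Errors-in-Variables: a Threshold at √n Discretization Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the discretized functional linear model in which $n$ deterministic curves of bounded mean square are observed with noise at $p$ points. The errors are Gaussian with known variances, and the functional coefficient lies in a known Sobolev ellipsoid. The curves need not be smooth or aligned with this ellipsoid. For each Gram matrix of the true curves, we determine the minimax prediction risk up to constants, and with its exact constant when one-dimensional subproblems are negligible. We then ask whether one estimator can reach this risk for all designs at once, up to a constant factor and a term of order $1/n$. As $p\to\infty$, this is possible if and only if $n=O(p^2)$. Below this threshold, the unavoidable excess risk is of order $1/(p\sqrt n)$. For $\sqrt n\le p\ll n$, the penalized Total Least Squares estimator, tuned without the responses and with a positive definite normal matrix, loses a factor of order at least $\sqrt{n/p}$ on some designs. The minimax results also hold for Gaussian random curves.

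**Key words** Functional Linear Model, Errors-in-Variables, Smoothing Splines, Total Least Squares, Minimax Risk, Incidental Parameters.

## 1 Introduction

When a scalar response is explained by a curve, such as a spectrum, the curve is usually recorded on a grid by an imperfect instrument. Cardot, Crambes, Kneip and Sarda [4] describe this situation by the model

$$Y_i=\frac1p\sum_{j=1}^p\alpha(t_j)X_i(t_j)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

$$W_i(t_j)=X_i(t_j)+\delta_{ij},\qquad j=1,\dots,p, \tag{2}$$

where the $t_j$ are equispaced in $[0,1]$. Only the $Y_i$ and the $W_i(t_j)$ are observed. We take the errors independent, with $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2)$ and $\delta_{ij}\sim\mathcal N(0,\sigma_\delta^2)$, both variances being positive and known. The function $\alpha$ is smooth, and the loss is the prediction error on the true curves.

A notable feature of [4] is that the curves may be arbitrary bounded deterministic functions. The authors remove the noise level from the diagonal of the observed Gram matrix and add a smoothing splines penalty. They call the result the Functional Total Least Squares (FTLS) estimator. They give upper bounds for its error and leave open whether one can do better.

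Later work has mostly concerned rates over classes of random curves. Minimax rates for fully or densely observed curves are given in [6] and [3]. Without measurement errors, Meister [12] obtains sharp constants, also for an unknown design distribution, and Pathak, Wainwright and Xiao [14] treat general ellipsoids when the design distribution and the loss are known. For noisy curves, see [17] for fine grids, [1] for trigonometric eigenfunctions, and [20, 21] for randomly located measurements. Dang, Patil and Rinaldo [7] exhibit a cost of not knowing the covariance in a different problem: prediction from a new *noisy* covariate, with $p\asymp n$ and smoothness defined by the covariance itself.

We return to the fixed design of [4] and ask two questions. What is the smallest risk for a given design? Can it be reached although this design is never observed? The second question is delicate because the unobserved curves determine the loss as well as the information in the data.

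For a known Sobolev ellipsoid and curves of bounded mean square, we answer both. The minimax risk is given by a variational formula in the Gram matrix, always up to constants, and asymptotically exactly when one-dimensional subproblems are negligible. One estimator reaches it for all designs, with an additional term of order at most $1/n+1/(p\sqrt n)$. When $1\ll p\ll\sqrt n$, no estimator avoids the term $1/(p\sqrt n)$, even if it is allowed to lose any fixed factor. Thus ignorance of the design is harmless precisely when the grid has at least of the order of $\sqrt n$ points. To our knowledge, neither this threshold nor an exact minimax constant for (1)–(2) was known.

Section 2 gives the minimax risk for a given Gram matrix. Section 3 contains the estimator and the threshold. Section 4 comments on these results and compares them with the estimators of [4]. The proofs are in section 5.

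## 2 Minimax risk for a given Gram matrix

Let $X$ and $W$ be the $n\times p$ matrices with entries $X_i(t_j)/\sqrt{np}$ and $W_i(t_j)/\sqrt{np}$. Put $y=(Y_i)_i/\sqrt n$ and $\theta=(\alpha(t_j))_j/\sqrt p$. The model becomes

$$y=X\theta+\sigma_n\xi,\qquad W=X+sG,\qquad \sigma_n^2=\frac{\sigma_\epsilon^2}{n},\quad \tau=\frac{\sigma_\delta^2}{p},\quad s^2=\frac\tau n, \tag{3}$$

where $\xi$ and $G$ have independent standard normal entries. We write $\|h\|_L^2=h^\top Lh$ for $L\succeq0$, and $\|\cdot\|$ for the Euclidean and operator norms. With the Gram matrix $\Gamma=X^\top X$, the loss $\|\tilde\theta-\theta\|_\Gamma^2$ is the one used in [4].

The parameter set is $\Theta=\{\theta:\theta^\top A\theta\le1\}$. The known matrix $A$ has eigenvalues $a_1\le\dots\le a_p$ and orthonormal eigenvectors $e_1,\dots,e_p$. We use two assumptions.

$(H.1)$ For some $m\ge1$, $\;C_0^{-1}j^{2m}\le a_j\le C_0j^{2m}$ for $j=1,\dots,p$.

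$(H.2)$ $\;\mathrm{Tr}\,\Gamma=\frac1{np}\sum_{i,j}X_i(t_j)^2\le C_1$.

By Utreras [18] (see [6], section 2), $(H.1)$ holds for large $p$ when $A$ is a fixed positive multiple of the smoothing splines matrix $\mathbf A_m$ of [4]. Then $\Theta$ is a Sobolev ball of natural splines. Assumption $(H.2)$ is weaker than boundedness of the curves.

Throughout, $c$ and $C$ are positive constants depending only on $m,C_0,C_1,\sigma_\epsilon,\sigma_\delta$, and $C_t$ may also depend on $t$. None depends on $n$, $p$ or the design.

Define

$$R(\tilde\theta,X)=\sup_{\theta\in\Theta}\mathbb E\|\tilde\theta-\theta\|_\Gamma^2,\qquad R^*(\Gamma)=\inf_{\tilde\theta}\ \sup_{X:\,X^\top X=\Gamma}R(\tilde\theta,X), \tag{4}$$

the infimum being over all measurable functions of $(W,y)$. So $R^*(\Gamma)$ is the risk of a statistician who is told $\Gamma$, but not the curves.

For $\Omega,J,L\succeq0$, let $\Pi(\Omega,J)=(I+\Omega J)^{-1}\Omega$. This equals $(\Omega^{-1}+J)^{-1}$ when $\Omega$ is invertible. Set

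$$\Phi(J,L)=\max_{\Omega\succeq0,\ \mathrm{Tr}(A\Omega)\le1}\mathrm{Tr}\{L\,\Pi(\Omega,J)\},\qquad \varphi(J,L)=\max_{h\neq0}\frac{\|h\|_L^2}{\|h\|_{A+J}^2}. \tag{5}$$

These quantities are classical. In a Gaussian shift model with information matrix $J$ and loss matrix $L$, $\Phi$ is the linear minimax risk over $\Theta$ ([16], [15]), and $\varphi\le\Phi$ is that of the hardest one-dimensional subproblem [8]. For our model we put

$$J_\Gamma=\sigma_n^{-2}\,\Gamma^2(\Gamma+\tau I)^{-1},\qquad \Phi_\Gamma=\Phi(J_\Gamma,\Gamma),\qquad\varphi_\Gamma=\varphi(J_\Gamma,\Gamma).$$

**Theorem 1** *Under $(H.1)$ and $(H.2)$, for all $n$, $p$ and $t\in(0,1)$,*

$$c\,\Phi_\Gamma\le R^*(\Gamma)\le C\,\Phi_\Gamma\qquad\text{and}\qquad |R^*(\Gamma)-\Phi_\Gamma|\le t\,\Phi_\Gamma+C_t\,\varphi_\Gamma .$$

*In particular, $R^*(\Gamma)/\Phi_\Gamma\to1$ along any sequence of such designs with $\varphi_\Gamma/\Phi_\Gamma\to0$.*

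**Remark** The matrix $\Gamma$ may be singular and need not commute with $A$, and $p$ may exceed $n$.

## 3 Estimation of α when the design is unknown

Let

$$S=W^\top W,\qquad D=S-\tau I,\qquad H=(S+n^{-1}I)^{-1/2},\qquad \widehat J=\sigma_n^{-2}DH^2D .$$

The matrix $D$ is the deregularized Gram matrix of [4]. Given $L\succeq0$, let $\widehat\Omega$ be the maximizer of least Frobenius norm in the definition of $\Phi(\widehat J,L)$. Finding it is a concave maximization problem. Define

$$\widehat\theta(L)=\sigma_n^{-2}\,\Pi(\widehat\Omega,\widehat J)\,DH^2W^\top y. \tag{6}$$

When $\widehat\Omega$ is invertible, $\widehat\theta(L)$ minimizes $\|H(W^\top y-Dh)\|^2+\sigma_n^2h^\top\widehat\Omega^{-1}h$ over $h$.

The ideal choice $L=\Gamma$ is not available, so we use a slightly inflated estimate. Put

$$\Psi=A^{3/(4m)},\qquad r=\frac1n+\frac1{p\sqrt n},\qquad \widehat\Gamma=D+\nu_0\Psi,$$

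where $\nu_0$ is the least nonnegative number for which $\widehat\Gamma\succeq0$. Our estimator is

$$\widehat\theta=\widehat\theta(\widehat\Gamma+\nu\Psi),\qquad \nu=r+\left\{r\,\Phi(\widehat J,\widehat\Gamma)/\Phi(\widehat J,\Psi)\right\}^{1/2}. \tag{7}$$

The function $\alpha$ is then estimated by the natural spline interpolating $\sqrt p\,\widehat\theta$.

Let $\psi_\Gamma=\Phi(J_\Gamma,\Psi)$. This quantity is always at most $C$, and it is small when $\alpha$ itself can be estimated well in the norm $\|\cdot\|_\Psi$.

**Theorem 2** *Under $(H.1)$, for all $n$, $p$, every matrix $X$ and every $t\in(0,1)$,*

$$R(\widehat\theta,X)\le(1+t)\,\Phi_\Gamma+C_t\,(\varphi_\Gamma+r\,\psi_\Gamma).$$

*If $(H.2)$ also holds, then*

$$R(\widehat\theta,X)\le C\left\{R^*(\Gamma)+\frac1n+\frac1{p\sqrt n}\right\}, \tag{8}$$

*and $R(\widehat\theta,X)\le(1+o(1))R^*(\Gamma)$ along any sequence with $\varphi_\Gamma+r\psi_\Gamma=o(\Phi_\Gamma)$.*

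The next result shows that no estimator can remove the last term in (8).

**Theorem 3** *Under $(H.1)$ there are constants $c$ and $C_2$ with the following property. Let $k\ge1$ be an integer with $C_2k^{8m+5}\le\min(p,n/p^2)$. For every estimator $\tilde\theta$ there is a design $X$ satisfying $(H.2)$ such that both*

$$R(\tilde\theta,X)\ge c\,k\left\{R^*(\Gamma)+\frac1n\right\}\qquad\text{and}\qquad R(\tilde\theta,X)\ge\frac{c\,k^{-4m-1/2}}{p\sqrt n}.$$

We define the price of not knowing the design by

$$\mathcal P(n,p)=\inf_{\tilde\theta}\ \sup_X\ \frac{R(\tilde\theta,X)}{R^*(X^\top X)+1/n},$$

where, as in the next statement, $X$ ranges over the designs satisfying $(H.2)$.

**Corollary 1** *Assume $(H.1)$ and let $p\to\infty$.*

*(a) $\mathcal P(n,p)$ remains bounded if and only if $n=O(p^2)$.*

*(b) If $p=o(\sqrt n)$, then eventually*

$$c\,\min(p,n/p^2)^{1/(8m+5)}\le\mathcal P(n,p)\le C\sqrt n/p,$$

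*and for every sufficiently large fixed $K$, with constants depending on $K$,*

$$\inf_{\tilde\theta}\ \sup_X\ \{R(\tilde\theta,X)-K\,R^*(X^\top X)\}\asymp\frac1{p\sqrt n}.$$

The upper bounds in the corollary follow from (8). The lower bounds follow from theorem 3, applied first with the largest admissible $k$ and then with a fixed $k\ge2K/c$.

The same conclusions hold for out-of-sample prediction with Gaussian curves.

**Proposition 1** *Assume $(H.1)$. Let the rows of $\sqrt n\,X$ be i.i.d. $\mathcal N(0,\Gamma)$ and independent of the errors, with $\mathrm{Tr}\,\Gamma\le C_1$. Define $R(\tilde\theta,\Gamma)=\sup_{\theta\in\Theta}\mathbb E\|\tilde\theta-\theta\|_\Gamma^2$ with this population covariance, and $R^*(\Gamma)=\inf_{\tilde\theta}R(\tilde\theta,\Gamma)$. Then theorems 1–3 and corollary 1 hold with covariances $\Gamma$ in place of designs $X$.*

## 4 Some comments

(i) Theorem 3 holds because the loss itself can be hidden. A low-rank part of $\Gamma$ of size $\tau/\sqrt n$ cannot be detected, yet it can dominate the loss. We construct nearly indistinguishable designs for which the loss is either one linear functional of $\theta$ or a sum of squares over many functionals. These two losses call for incompatible amounts of smoothing. A related conflict between local and global losses, with known losses, is studied in [2].

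(ii) In our notation, and with the true $\sigma_\delta$, the two estimators compared in [4] are

$$\widehat\theta_{FLS}=(S+\rho A)^{-1}W^\top y,\qquad\widehat\theta_{FTLS}=(D+\rho A)^{-1}W^\top y .$$

Neither satisfies (8).

**Proposition 2** *Assume $(H.1)$ and $C\le p\le cn$, for suitable constants. Allow $\rho$ to be any positive measurable function of $X$ and $W$. There are designs $X'$ and $X''$ satisfying $(H.2)$, both with $R^*\le C/n$, such that:*

*(a) $R(\widehat\theta_{FLS},X')\ge c/p$;*

*(b) $R(\widehat\theta_{FTLS},X'')\ge c/\sqrt{np}$, provided that $p\ge n^{1/(4m)}$ and that $\rho$ is chosen so that $D+\rho A\succ0$.*

For $p\asymp\sqrt n$ these lower bounds are of order $n^{-1/2}$ and $n^{-3/4}$, whereas $\widehat\theta$ has risk $O(1/n)$ on both designs.

(iii) In the design $X''$, a weak smooth component is proportional to a stronger rough one. The rough component has little effect on the response, but it shows which curves carry the smooth one. The spline penalty discards this information. Estimator (6) keeps it, because it combines the corrected normal equations with the weights of the generalized method of moments [10]. The rows of $WDH^2$ can also be viewed as curves denoised by regression calibration [5].

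(iv) For aligned designs the exact constant is explicit, and $\widehat\theta$ attains it even far below the threshold.

**Proposition 3** *Assume $(H.1)$ and $\Gamma e_j=\lambda_je_j$, with $\lambda_j\asymp j^{-q}$ uniformly for some $q>1$. Put $N=\min\{n^{1/(2m+q+1)},(np)^{1/(2m+2q+1)}\}$, and let $n\to\infty$ with $N\le p\le n$. Then*

$$\sup_{X^\top X=\Gamma}R(\widehat\theta,X)\sim R^*(\Gamma)\sim\frac{\sigma_\epsilon^2}n\sum_{j=1}^p\Big(1+\frac{\sigma_\delta^2}{p\lambda_j}\Big)(1-wb_j)_+\asymp N^{-2m-q},$$

*where $b_j=(a_j/\lambda_j)^{1/2}$ and $w>0$ solves $\sigma_n^2\sum_j(1+\tau/\lambda_j)\,b_j(1-wb_j)_+=w$.*

The order $N^{-2m-q}$ agrees with the rate found in [20] for randomly located measurements. The constant is given here on both sides of the phase transition in that rate.

(v) The proof of the first inequality of theorem 2 uses only two moments of the $\epsilon_i$. It also covers the model with an integral in (1) when the quadrature errors have mean square $O(1/n)$, since they only add a bounded vector to $e$ in (13) below.

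(vi) We do not treat adaptation to $m$, to the radius of $\Theta$ or to the variances. The exact order of $\mathcal P(n,p)$ below the threshold remains open. Proposition 2 does not cover rules for $\rho$ that use the responses, such as generalized cross-validation.

## 5 Proof of the results

By $(H.1)$, we have $cI\preceq\Psi\preceq CA$, $\ \mathrm{Tr}\,\Psi^{-1}\le C$, and $\|\theta\|\le C$ on $\Theta$.

### 5.1 Three lemmas

For an integer $k\ge1$, let $\Phi_k(J,L)$ be the supremum of the trace in (5) over the feasible invertible $\Omega$ with $\Omega^{-1}\succeq kA$. Every feasible $\Omega$ satisfies $\Omega\preceq A^{-1}$, so $\Phi_1=\Phi$ by continuity.

**Lemma 1**

*(a) $\Phi$ and $\varphi$ are increasing, positively homogeneous and subadditive in $L$. Moreover $\varphi\le\Phi\le\mathrm{rank}(L)\,\varphi$ and $\Phi\le\sup_{\theta\in\Theta}\|\theta\|_L^2$.*

*(b) $\Phi_k\ge\Phi-k\varphi$.*

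*(c) If $J\preceq aJ'+bA$ with $a\ge1$ and $b\ge0$, then $\varphi(J',L)\le(a+b)\varphi(J,L)$ and $\Phi_k(J',L)\le(a+b/k)\Phi(J,L)$.*

*(d) If $\Omega$ is a maximizer in (5) and $\Pi=\Pi(\Omega,J)$, then $\Pi J\Pi\preceq(A+J)^{-1}$ and*

$$\|(I-\Pi J)\theta\|_L^2+\mathrm{Tr}(L\Pi J\Pi)\le\Phi(J,L)\qquad\text{for all }\theta\in\Theta.$$

*Proof.* The matrix $\Pi$ increases with $\Omega$. For feasible $\Omega$ we therefore have $\Pi\preceq(A+J)^{-1}$, and also $\Pi\preceq\Omega$. This gives the upper bounds in (a). Taking $\Omega=hh^\top$ with $\|h\|_A=1$ gives $\varphi\le\Phi$. The rest of (a) is immediate.

Put $E=(I+\Omega J)^{-1}=I-\Pi J$, so that $\Pi=E\Omega=\Omega E^\top$. If $\Pi'$ and $E'$ correspond to another matrix $\Omega'$, then

$$\Pi-\Pi'=E(\Omega-\Omega')E'^\top. \tag{9}$$

For (b), let $\Omega$ be a maximizer. At most $k$ eigenvalues of $A^{1/2}\Omega A^{1/2}$ exceed $1/k$. Lower them to $1/k$ to obtain $\Omega'$. Then $0\preceq\Pi-\Pi'\preceq(A+J)^{-1}$, and this difference has rank at most $k$ by (9). Hence $\mathrm{Tr}\{L(\Pi-\Pi')\}\le k\varphi$. To make $\Omega'$ invertible, replace it by $(1-x)\Omega'+xA^{-1}/(kp)$ and let $x\downarrow0$.

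Part (c) follows from $A+J\preceq(a+b)(A+J')$ and from $\Omega^{-1}+J\preceq(a+b/k)(\Omega^{-1}+J')$, which holds when $\Omega^{-1}\succeq kA$.

For (d), the derivative of the objective at $\Omega$ towards the feasible point $\theta\theta^\top$ is nonpositive. By (9), this means $\|E\theta\|_L^2\le\mathrm{Tr}(LE\Omega E^\top)$. Both claims follow because $0\preceq E\Omega E^\top=\Pi-\Pi J\Pi$. ∎

The next lemma bounds the information left when only $\Gamma$ is known. Removing incidental parameters by orthogonal invariance is a classical idea (see [13]). We avoid computing the invariant likelihood by integrating by parts on the group.

**Lemma 2** *Assume $(H.1)$ and $(H.2)$. Let $X=OX_0$, where $X_0^\top X_0=\Gamma$ and $O$ is Haar distributed on the orthogonal group of $\mathbb R^n$. For $\theta\in\Theta$, the Fisher information $\mathcal I(\theta)$ of $(W,y)$ satisfies*

$$\|h\|_{\mathcal I(\theta)}\le(1+Cp^{-1/2})\|h\|_{J_\Gamma}+C\|h\|\qquad\text{for all }h.$$

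*Proof.* The score in direction $h$ is $\sigma_n^{-1}\mathbb E(\xi^\top Xh\mid W,y)$. We shall add to $\xi^\top Xh$ a variable with zero conditional mean.

Put $g=(\Gamma+\tau I)^{-1}h$, $w=Xg$ and $\mu=X\theta$. Fix $(W,y)$, and regard $w$, $\xi=(y-\mu)/\sigma_n$, $G=(W-X)/s$ and the density $f=f(W,y\mid X)$ as functions of $X$. Let $K_{il}$ be the skew-symmetric $n\times n$ matrix with entry $1$ at $(i,l)$, entry $-1$ at $(l,i)$ and zeros elsewhere, with $K_{ii}=0$. Let $\partial_{il}$ be the derivative at $x=0$ along $e^{xK_{il}}X$. Then

$$\sum_{i,l}\xi_i\,\partial_{il}w_l=-(n-1)\,\xi^\top w,\qquad\sum_{i,l}w_l\,\partial_{il}\xi_i=-(n-1)\,w^\top\mu/\sigma_n,$$

$$\partial_{il}\log f=\mathrm{Tr}(G^\top K_{il}X)/s+\xi^\top K_{il}\mu/\sigma_n,\qquad \sum_{i,l}\xi_iw_lK_{il}=\xi w^\top-w\xi^\top.$$

By invariance of the Haar measure, $\Lambda=f^{-1}\sum_{i,l}\partial_{il}(\xi_iw_lf)$ satisfies $\mathbb E(\Lambda\mid W,y)=0$. The identities above give

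$$\Lambda=-(n-1)\xi^\top w+\frac{\xi^\top G\Gamma g-w^\top GX^\top\xi}{s}+\frac{Q_1-Q_2}{\sigma_n},$$

where $Q_1=(\|\xi\|^2-n)w^\top\mu$ and $Q_2=(\xi^\top w)(\xi^\top\mu)-w^\top\mu$. Since $Xh=X\Gamma g+\tau w$ and $ns^2=\tau$,

$$\xi^\top Xh+s^2\Lambda=\xi^\top W\Gamma g+\frac{s^2}{\sigma_n}Q_1+\Big\{s^2\xi^\top w-s\,w^\top GX^\top\xi-\frac{s^2}{\sigma_n}Q_2\Big\}. \tag{10}$$

We bound the $L^2$ norms of the three terms.

- As $\mathbb ES=\Gamma+\tau I$, the first has norm exactly $\sigma_n\|h\|_{J_\Gamma}$.
- We have $|w^\top\mu|\le\|\theta\|\,\|\Gamma g\|\le C\sigma_n\|h\|_{J_\Gamma}/\sqrt\tau$. So the second has norm at most $Cs\|h\|_{J_\Gamma}\le Cp^{-1/2}\sigma_n\|h\|_{J_\Gamma}$.
- The third has norm at most $s\|w\|\{s+(\mathrm{Tr}\,\Gamma)^{1/2}+\sqrt2\,s\|\mu\|/\sigma_n\}\le Cs\|w\|$. This is at most $C\sigma_n\|h\|$, because $\|w\|^2\le\|h\|^2/(4\tau)$.

Conditional expectation contracts $L^2$ norms, so the lemma follows from (10). ∎

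We now control the estimator. Let $P$ be the projection on the column space of $X$, and put

$$M=s^2G^\top G-\tau I,\qquad\Delta=D-\Gamma,\qquad\bar\tau=\tau+1/n.$$

Let $\zeta\ge1$ be the least number such that

$$s\|PG\|\le\frac\zeta{\sqrt n},\qquad\|M\|\le\zeta\sqrt{\frac{\bar\tau}n},\qquad\|\Psi^{-1/2}M\Psi^{-1/2}\|\le\frac\zeta{p\sqrt n}. \tag{11}$$

Every moment of $\zeta$ is bounded uniformly in $n$, $p$ and $X$. Indeed, $P$ has rank at most $p$. By theorems 4.4.5 and 4.6.1 of [19], with probability at least $1-4e^{-x^2}$,

$$\|PG\|\le C(\sqrt p+x),\qquad\|G^\top G-nI\|\le C\{\sqrt n(\sqrt p+x)+(\sqrt p+x)^2\}.$$

This handles the first two inequalities. For the third, each entry of $M$ in the basis $(e_j)$ has $L^l$ norm at most $C_l\tau/\sqrt n$, for every $l\ge2$. By Minkowski's inequality, the Frobenius norm of $\Psi^{-1/2}M\Psi^{-1/2}$ has $L^l$ norm at most $C_l\tau n^{-1/2}\,\mathrm{Tr}\,\Psi^{-1}$.

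Fix $t\in(0,1/2]$. We write $Z$ for any quantity of the form $C_t\zeta^l$ with $l$ an absolute constant. Its value may change from line to line, and always $\mathbb EZ\le C_t$.

**Lemma 3** *Under $(H.1)$, for every $L\succeq0$, possibly depending on $W$, and every $\theta\in\Theta$:*

*(a) $\mathbb E\big(\|\widehat\theta(L)-\theta\|_L^2\mid W\big)\le(1+t)\Phi(\widehat J,L)+Z\varphi(\widehat J,L)$;*

*(b) $\varphi(\widehat J,L)\le Z\varphi(J_\Gamma,L)$ and $\Phi(\widehat J,L)\le(1+2t)\Phi(J_\Gamma,L)+Z\varphi(J_\Gamma,L)$;*

*(c) $\pm\Delta\preceq t\Gamma+Zr\Psi$.*

*Proof.* Since $\Delta-M=sX^\top PG+sG^\top PX$, for all $v,h$ we have

$$|v^\top(\Delta-M)h|\le\zeta n^{-1/2}\big(\|v\|_\Gamma\|h\|+\|h\|_\Gamma\|v\|+n^{-1/2}\|v\|\|h\|\big). \tag{12}$$

The last term is included only for later use. Taking $v=h$ and using the third bound in (11) gives (c).

For (a), note that

$$S\succeq W^\top(I-P)W=s^2G^\top(I-P)G\succeq(\tau-\|M\|-\zeta^2/n)I.$$

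Hence the least eigenvalue of $S+n^{-1}I$ is at least $\bar\tau/2-3\zeta^2/(2n)$. It is also at least $1/n$, so $\|H\|\le3\zeta\bar\tau^{-1/2}$. As $\|HW^\top\|\le1$ and $\|sG\|^2\le2\zeta\bar\tau$, we get $\|HX^\top\|\le C\zeta^2$. Now $D-W^\top X=sX^\top PG+M$, and therefore

$$\|H(D-W^\top X)\|\le C\zeta^3/\sqrt n .$$

With $\Pi=\Pi(\widehat\Omega,\widehat J)$ and $B=\sigma_n^{-1}\Pi DH$, definition (6) gives

$$\widehat\theta(L)-\theta=-(I-\Pi\widehat J)\theta+BHW^\top\xi+Be,\qquad e=\sigma_n^{-1}H(W^\top X-D)\theta. \tag{13}$$

Here $BB^\top=\Pi\widehat J\Pi$, $\ HSH\preceq I$ and $\|e\|\le Z$. By lemma 1(d), the sum of the first two terms has conditional mean square at most $\Phi(\widehat J,L)$ in the seminorm $\|\cdot\|_L$, and $\|Be\|_L^2\le\varphi(\widehat J,L)\|e\|^2$. This proves (a).

For (b), fix $h$ and put $v=\Gamma(\Gamma+\tau I)^{-1}h$ and $x=\sigma_n\|h\|_{J_\Gamma}$. Then $x^2=v^\top\Gamma h=v^\top(\Gamma+\tau I)v$. Moreover

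$$\|v\|_\Gamma\le x,\qquad\|v\|\le\min(\|h\|,x/\sqrt\tau),\qquad\|h\|_\Gamma\le x+\sqrt\tau\|h\|,$$

so that $\|h\|_\Gamma\|v\|\le2x\|h\|$. By (11) and (12), both $|v^\top\Delta h|$ and $|v^\top\Delta v|$ are at most $\zeta(4x\|h\|/\sqrt n+2\|h\|^2/n)$. Therefore

$$\begin{aligned}\sigma_n^2\|h\|_{\widehat J}^2=\|HDh\|^2&\ge2v^\top Dh-v^\top(S+n^{-1}I)v\\&=x^2+2v^\top\Delta h-v^\top\Delta v-\|v\|^2/n\\&\ge x^2-12\zeta x\|h\|/\sqrt n-7\zeta\|h\|^2/n.\end{aligned}$$

It follows that $J_\Gamma\preceq(1+t)\widehat J+bA$ with $b=C\zeta^2/t$. Parts (b) and (c) of lemma 1, with $k=\lceil b/t\rceil$, complete the proof. ∎

### 5.2 Proof of theorem 1

Lemma 3 with $L=\Gamma$ gives

$$R(\widehat\theta(\Gamma),X)\le(1+t)(1+2t)\Phi_\Gamma+C_t\varphi_\Gamma.$$

Since $t$ is arbitrary and $\varphi_\Gamma\le\Phi_\Gamma$, both upper bounds follow.

For the lower bounds, draw $X$ as in lemma 2. We use the matrix van Trees inequality (see [9]). For a $C^1$ prior density $\pi$ supported in $\Theta$, with information matrix $\mathcal I(\pi)$, it states that

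$$\mathbb E(\tilde\theta-\theta)(\tilde\theta-\theta)^\top\succeq\Big\{\mathcal I(\pi)+\int\mathcal I(\theta)\pi(\theta)\,d\theta\Big\}^{-1}.$$

Its regularity conditions hold because the model is a smooth Gaussian mixture over a compact group.

Let $\Omega$ be admissible in the definition of $\Phi_k$, and put $x=k^{-1/4}/4$. Let $g$ be the density of $\mathcal N(0,(1-2x)\Omega)$. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1-x]$ and to $0$ on $[1,\infty)$, with $|\chi'|\le2/x$. Take

$$\pi(\theta)=z^{-1}\chi(\|\theta\|_A^2)^2\,g(\theta),$$

where $z$ is the normalizing constant.

Under $g$, the variable $\|\theta\|_A^2$ has mean at most $1-2x$ and variance at most $2/k$. The inequalities of Markov and Chebyshev give $z\ge\max\{x,\,1-2/(kx^2)\}$. Differentiating $\sqrt\pi$ and using $\|h\|_A\le k^{-1/2}\|h\|_{\Omega^{-1}}$, we obtain

$$\|h\|_{\mathcal I(\pi)}\le z^{-1/2}\big\{(1-2x)^{-1/2}\|h\|_{\Omega^{-1}}+8x^{-1}\|h\|_A\big\}\le(1+Ck^{-1/4})\|h\|_{\Omega^{-1}}.$$

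Similarly, lemma 2 gives

$$\mathcal I(\theta)\preceq(1+Cp^{-1/2}+Ck^{-1/2})J_\Gamma+Ck^{-1/2}\Omega^{-1}.$$

We insert these bounds, take the trace against $\Gamma$, and optimize over $\Omega$. This yields

$$R^*(\Gamma)\ge\frac{\Phi_k(J_\Gamma,\Gamma)}{1+Cp^{-1/2}+Ck^{-1/4}}.$$

With $k=1$ we get $R^*(\Gamma)\ge c\Phi_\Gamma$. Next choose $k$ with $Ck^{-1/4}\le t/2$. If $Cp^{-1/2}\le t/2$, lemma 1(b) gives $R^*(\Gamma)\ge(1-t)\Phi_\Gamma-k\varphi_\Gamma$. Otherwise $\Phi_\Gamma\le p\varphi_\Gamma\le C_t\varphi_\Gamma$, and the required lower bound is trivial. ∎

### 5.3 Proof of theorem 2

Lemma 3(c) gives $\nu_0\le Zr$, and then

$$\widehat\Gamma\preceq(1+t)\Gamma+Zr\Psi,\qquad\Gamma\preceq(1+2t)\widehat\Gamma+Zr\Psi. \tag{14}$$

Put $U=\Phi(\widehat J,\widehat\Gamma)$, $u=\varphi(\widehat J,\widehat\Gamma)$, $V=r\Phi(\widehat J,\Psi)>0$ and $\mathcal E=\varphi_\Gamma+r\psi_\Gamma$. By (14), lemma 1(a), and lemma 3(b) applied to $\Gamma$ and to $\Psi$,

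$$U\le(1+Ct)\Phi_\Gamma+Z\mathcal E,\qquad u+V\le Z\mathcal E. \tag{15}$$

Let $L=\widehat\Gamma+\nu\Psi$ and $V'=\nu\Phi(\widehat J,\Psi)$. By (7), $\nu=r(1+\sqrt{U/V})$. Hence

$$V'=V+\sqrt{UV},\qquad r/\nu\le1,\qquad rU/\nu\le V'.$$

Subadditivity gives $\Phi(\widehat J,L)\le U+V'$ and $\varphi(\widehat J,L)\le u+V'$. By (14), $\Gamma\preceq(1+2t+Zr/\nu)L$. Lemma 3(a) now yields

$$\begin{aligned}\mathbb E\big(\|\widehat\theta-\theta\|_\Gamma^2\mid W\big)&\le(1+2t+Zr/\nu)\{(1+t)(U+V')+Z(u+V')\}\\&\le(1+Ct)U+Z(u+V')\\&\le(1+Ct)U+Z(u+V).\end{aligned}$$

The last step uses $Z\sqrt{UV}\le tU+Z^2V/t$. We insert (15), take expectations and rescale $t$ to obtain the first claim. The other claims follow from theorem 1 and from $\psi_\Gamma\le\sup_\Theta\|\theta\|_\Psi^2\le C$. ∎

### 5.4 Proof of theorem 3

*Step 1: the designs.* Let $d=k^2$, and form the $p\times d$ matrices

$$E_1=(e_{d+1},\dots,e_{2d}),\qquad E_2=(e_{p-d+1},\dots,e_p).$$

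Put $b=a_{2d}^{-1/2}\asymp k^{-2m}$ and

$$\eta=\frac1{p\sqrt{nk}},\qquad\beta=\frac{b}{k^2\sqrt p},\qquad\lambda=\frac{k^{5/2}}{b^2\sqrt n},\qquad\gamma=\sqrt{1-\beta^2}.$$

If $C_2$ is large enough, then $4d\le p\le n$, $\ \beta^2\le1/2$, and

$$\lambda\beta^2=\frac\eta k,\qquad np\,\lambda^2\beta^2b^2=k,\qquad\lambda\le\tau,\qquad p^{-2m}\le\frac{\beta^2b^2}k,\qquad\frac1n\le\frac{\eta b^2}k. \tag{16}$$

By $(H.1)$, we also have $\|E_1^\top h\|\le Cb\|h\|_A$ and $\|E_2^\top h\|\le Cp^{-m}\|h\|_A$.

The columns of $V=\beta E_1+\gamma E_2$ and $U=\gamma E_1-\beta E_2$ together form an orthonormal system, and $\beta U=\gamma V-E_2$. For $\omega\in\mathbb R^d$ with $\omega=0$ or $\|\omega\|=1$, define

$$\Gamma_\omega=\lambda VV^\top+\frac\eta k\,UU^\top+\eta\,U\omega\omega^\top U^\top .$$

These matrices have rank $2d\le n/2$, so they are Gram matrices of designs. Their trace is at most $d\tau+(k+1)\eta$, which is at most $C_1$ when $C_2$ is large.

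*Step 2: each design is easy when its Gram matrix is known.* Let $J=J_{\Gamma_\omega}$. By lemma 1(a) and (16),

$$\Phi(J,\Gamma_0)\le\sup_\Theta\|\theta\|_{\Gamma_0}^2\le C\lambda(\beta^2b^2+p^{-2m})+C\eta b^2/k\le C\eta b^2/k.$$

The columns of $V$ are eigenvectors of $\Gamma_\omega$ with eigenvalue $\lambda\le\tau$. Hence $J\succeq c\,np\lambda^2VV^\top$, and by (16),

$$\|U^\top h\|^2\le2\beta^{-2}\big(\|V^\top h\|^2+\|E_2^\top h\|^2\big)\le C\,(b^2/k)\,\|h\|_{A+J}^2.$$

Since $\Gamma_\omega-\Gamma_0$ has rank at most one, lemma 1(a) gives $\Phi(J,\Gamma_\omega-\Gamma_0)\le C\eta b^2/k$. Subadditivity, theorem 1 and (16) now show that

$$R^*(\Gamma_\omega)+1/n\le C\eta b^2/k. \tag{17}$$

Let $\kappa\eta b^2$ be the supremum of $R(\tilde\theta,X)$ over all designs whose Gram matrix is one of the $\Gamma_\omega$. We may assume $\kappa<\infty$. In view of (17) and of $\eta b^2\asymp k^{-4m-1/2}/(p\sqrt n)$, it remains to prove $\kappa\ge c$.

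*Step 3: the estimator must be nearly unbiased.* For $\|u\|\le1$, put $\theta_u=bE_1u\in\Theta$. Then $U^\top\theta_u=\gamma bu$, so $T=U^\top\tilde\theta/(\gamma b)$ is an estimator of $u$. Let $P_u$ be the law of $(W,y)$ when $\theta=\theta_u$ and $X$ is drawn as in lemma 2 with Gram matrix $\Gamma_0$.

For $\|u\|=1$, let $Q_u$ be the law obtained on replacing this $X$ by $X+\sqrt\eta\,z(Uu)^\top$. Here, given $X$, the vector $z$ is uniform on the unit sphere of the orthogonal complement of the column space of $X$. The new design has Gram matrix $\Gamma_u$. By the definition of $\kappa$,

$$\mathbb E_{P_u}\|T-u\|^2\le2\kappa k,\qquad\mathbb E_{Q_u}(u^\top T-1)^2\le2\kappa. \tag{18}$$

We compare the two laws by the second moment method for mixtures [11]. Given $X$, the law $Q_u$ is a mixture of Gaussian shifts of $P_u$. The standardized shifts corresponding to independent copies $z,z'$ have inner product $\ell\,z^\top z'$, where

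$$\ell=\eta\,(s^{-2}+\gamma^2b^2\sigma_n^{-2})\le C\sqrt{n/k}.$$

Forgetting $X$ can only decrease the chi-square divergence. Therefore

$$\chi^2(Q_u,P_u)\le\mathbb E\,e^{\ell z^\top z'}-1\le\exp\Big\{\frac{\ell^2}{2(n-2d)}\Big\}-1\le\frac Ck. \tag{19}$$

By (18), (19) and the Cauchy–Schwarz inequality, the means of $u^\top T$ under $P_u$ and $Q_u$ differ by at most $C\sqrt\kappa$. Using (18) again,

$$u^\top\mathbb E_{P_u}T\ge1-C\sqrt\kappa\qquad\text{whenever }\|u\|=1. \tag{20}$$

*Step 4: near unbiasedness forces a large variance.* For $h=bE_1v$ with $\|v\|=1$, (16) gives

$$\|h\|_{J_{\Gamma_0}}^2\le\frac{\|\Gamma_0h\|^2}{\sigma_n^2\tau}\le Cnp\,b^2(\lambda^2\beta^2+\eta^2)\le Ck.$$

By lemma 2, the density $f_u$ of $P_u$ thus satisfies $\mathbb E_{P_u}\|\nabla_u\log f_u\|^2\le Ckd$ for $\|u\|\le1$.

For each value of the data, apply the divergence theorem to $u\mapsto Tf_u$ on the unit ball. Then integrate over the data, which is justified by (18) and the Cauchy–Schwarz inequality. Since the score has mean zero, we obtain

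$$\operatorname*{avg}_{\|u\|=1}u^\top\mathbb E_{P_u}T=\frac1d\operatorname*{avg}_{\|u\|\le1}\mathbb E_{P_u}\big\{(T-u)^\top\nabla_u\log f_u\big\}\le\frac{\sqrt{2\kappa k\cdot Ckd}}d\le C\sqrt\kappa,$$

where avg denotes the uniform average and we used $d=k^2$. Together with (20), this gives $1\le C\sqrt\kappa$. ∎

### 5.5 Proof of proposition 1

The nature of the design enters only through lemma 2, lemma 3 and inequality (19). We check each in turn.

Put $F=\Gamma(\Gamma+\tau I)^{-1}$. The rows $w_i$ of $\sqrt n\,W$ are $\mathcal N(0,\Gamma+\tau I)$. Given $w_i$, the response $Y_i$ is $\mathcal N(w_i^\top F\theta,\ \sigma_\epsilon^2+\tau\theta^\top F\theta)$. Hence

$$\|h\|_{\mathcal I(\theta)}^2\le\|h\|_{J_\Gamma}^2+2n\tau^2(\theta^\top Fh)^2/\sigma_\epsilon^4\le(1+C/p)\|h\|_{J_\Gamma}^2,$$

because $\tau\|Fh\|^2\le\sigma_n^2\|h\|_{J_\Gamma}^2$. This replaces lemma 2.

Lemma 3(a) and (11) hold conditionally on $X$. Parts (b) and (c) use only (11) and (12), so we must establish (12) for the population matrix $\Gamma$. The matrix deviation inequality ([19], section 9.1), applied to the image of the unit ball under $\Gamma^{1/2}$, states that with probability at least $1-2e^{-x^2}$,

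$$\big|\,\|Xh\|-\|h\|_\Gamma\big|\le C(1+x)(\mathrm{Tr}\,\Gamma/n)^{1/2}\|h\|\qquad\text{for all }h.$$

Combining this with (12) for the Gram matrix $X^\top X$, we get

$$|h^\top(D-\Gamma-M)h|\le\zeta'n^{-1/2}\|h\|\big(\|h\|_\Gamma+n^{-1/2}\|h\|\big),$$

where all moments of $\zeta'$ are bounded. Polarization, after scaling $v$ and $h$ to the same Euclidean length, gives (12) with $\zeta$ replaced by $\max(\zeta,2\zeta')$.

Finally, in step 3 above, let $X$ be Gaussian with covariance $\Gamma_0$ and take $z\sim\mathcal N(0,I/n)$ independent of $X$. The new design is then Gaussian with covariance $\Gamma_u$. For large $C_2$ we have $\ell^2/n^2\le1/2$, so

$$\mathbb E\,e^{\ell z^\top z'}=(1-\ell^2/n^2)^{-n/2}\le e^{\ell^2/n}.$$

The bound $C/k$ in (19) is thus preserved. ∎

### 5.6 Proof of proposition 2

Take $\theta=a_1^{-1/2}e_1$ and a design $X=zx^\top$ with $\|z\|=1$, where

$$x=\sqrt\tau\,e_1\ \text{ in (a)},\qquad x=\mu e_1+\sqrt\tau\,e_p\ \text{ in (b)},\qquad\mu=(np)^{-1/4}.$$

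In the stated range of $p$, we have $n^{-1/2}\le\mu\le\sqrt\tau$ and $\tau\le\|x\|^2\le2\tau\le C_1$. Hence $J_\Gamma\succeq\Gamma/(2\sigma_n^2)$, so $\Phi_\Gamma=\varphi_\Gamma\le2\sigma_n^2$. By theorem 1, $R^*(\Gamma)\le C/n$.

Since $Xe_2=0$, the variable $e_2^\top De_2$ has the law of $\tau(\chi_n^2/n-1)$. By the central limit theorem and the moment bounds on $\zeta$, there is a constant $K$ such that the event

$$\mathcal B=\{\zeta\le K,\ \ e_2^\top De_2\le-\tau/\sqrt n\}$$

has probability at least $c$. On $\mathcal B$ we have $\|\Delta\|\le C(np)^{-1/2}\le\tau/2$, and so $S\succeq xx^\top+\tau I/2$.

Let $v=(S+\rho A)^{-1}x$ in (a) and $v=(D+\rho A)^{-1}x$ in (b), and put $g=z^\top Wv$. The risk conditional on $W$ equals

$$(g-1)^2(x^\top\theta)^2+\sigma_n^2\|Wv\|^2. \tag{21}$$

It suffices to bound (21) from below on $\mathcal B$.

In case (a), $g^2\le v^\top Sv\le x^\top S^{-1}x\le2/3$. So (21) is at least $c\tau$.

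In case (b), positive definiteness in the direction $e_2$ forces $\rho\ge\tau/(a_2\sqrt n)$. Hence $\|\Delta\|\le C\sqrt p\,\rho$. We have $(\Delta+\rho A)v=\gamma x$ with $\gamma=1-x^\top v$. Taking coordinates along $e_1$ and then along $e_p$ gives

$$|\gamma|\mu\le C\sqrt p\,\rho\|v\|,\qquad\rho a_p|e_p^\top v|\le|\gamma|\sqrt\tau+\|\Delta\|\|v\|\le C\rho\|v\|/\mu.$$

Thus $\sqrt\tau|e_p^\top v|\le C\sqrt n\,p^{-2m}\mu\|v\|\le C\mu\|v\|$, and

$$|g|\le|x^\top v|+s\|PG\|\|v\|\le C\mu\|v\|.$$

It follows that $\sigma_n^2\|Wv\|^2\ge c\mu^4\|v\|^2\ge c\mu^2g^2$. So (21) is at least $c\mu^2\{(g-1)^2+g^2\}\ge c\mu^2/2$. ∎

### 5.7 Proof of proposition 3

Assumption $(H.2)$ holds since $q>1$. In the basis $(e_j)$, the matrix $J_\Gamma$ is diagonal with entries $1/v_j$, where $v_j=\sigma_n^2(\lambda_j+\tau)/\lambda_j^2$. Since $\Pi$ decreases with $J$ and $J_\Gamma\succeq v_j^{-1}e_je_j^\top$, we have

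$$\Pi_{jj}\le\frac{\Omega_{jj}v_j}{\Omega_{jj}+v_j},$$

with equality for diagonal $\Omega$. We may therefore take $\Omega$ diagonal in $\Phi_\Gamma$ and $\psi_\Gamma$. A Lagrange multiplier then gives the stated sum for $\Phi_\Gamma$, as in [16].

We have $\lambda_jv_j\asymp(1+j^q/p)/n$, which is of order $N^{-2m-q-1}$ for $j\asymp N$. Taking $\Omega_{jj}=cN^{-2m-1}$ for $N/2\le j\le N$ gives $\Phi_\Gamma\ge cN^{-2m-q}$. Bounding $\Pi_{jj}$ by $v_j$ for $j\le N$, and by $\Omega_{jj}$ for $j>N$, gives

$$\Phi_\Gamma\le CN^{-2m-q},\qquad\psi_\Gamma\le CN^{3/2-2m}.$$

By the definition of $N$,

$$r\psi_\Gamma/\Phi_\Gamma\le CrN^{q+3/2}\le C(N^{1/2-2m}+p^{-1/2}N^{1-m})\to0.$$

Finally, $\varphi_\Gamma\le\max_j\min(\lambda_jv_j,\lambda_j/a_j)$. Splitting this maximum at $j=xN$ gives $\varphi_\Gamma/\Phi_\Gamma\le C(x^q/N+x^{-2m-q})$ for every $x\ge1$. Hence $\varphi_\Gamma=o(\Phi_\Gamma)$, and theorems 1 and 2 apply. ∎

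## References

[1] Cai and Li (2026). Work on minimax rates for discretely observed functional linear regression with trigonometric eigenfunctions, cited here as described in [21].

[2] Cai, T.T., Low, M.G. and Zhao, L.H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, **13**, 1-19.

[3] Cai, T.T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, **107**, 1201-1216.

[4] Cardot, H., Crambes, C., Kneip, A. and Sarda, P. (2007). Smoothing splines estimators in functional linear regression with errors-in-variables. *Computational Statistics and Data Analysis*, **51**, 4832-4848.

[5] Carroll, R.J., Ruppert, D., Stefanski, L.A. and Crainiceanu, C.M. (2006). *Measurement Error in Nonlinear Models*, 2nd edition. Chapman and Hall/CRC.

[6] Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *The Annals of Statistics*, **37**, 35-72.

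[7] Dang, H., Patil, P. and Rinaldo, A. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

[8] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, **22**, 238-270.

[9] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, **1**, 59-79.

[10] Hansen, L.P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, **50**, 1029-1054.

[11] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[12] Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *The Annals of Statistics*, **39**, 1471-1495.

[13] Moreira, M.J. (2009). A maximum likelihood method for the incidental parameter problem. *The Annals of Statistics*, **37**, 3660-3696.

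[14] Pathak, R., Wainwright, M.J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *The Annals of Statistics*, **52**.

[15] Pilz, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *Journal of Statistical Planning and Inference*, **13**, 297-318.

[16] Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16**, 120-133.

[17] Sphabmixay, S. (2026). Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671.

[18] Utreras, F. (1983). Natural spline functions, their associated eigenvalue problem. *Numerische Mathematik*, **42**, 107-117.

[19] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[20] Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

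[21] Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
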